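# Minimax Model Learning with Deterministic Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what is lost when a stochastic environment is replaced by a deterministic simulator whose minimax model learning (MML) loss tends to zero. Nothing is lost for policy evaluation: such simulators exist, and they evaluate every fixed policy correctly in the limit. For policy optimization there is a price that no amount of model capacity removes. We give an exact formula for the least possible overestimate of the optimal value. We then show that planning in the best such simulator has worst-case regret $\Theta(\min\{H,\sigma H^{3/2}\})$, where $H$ is the effective horizon and $\sigma$ is the one-step standard deviation of the optimal value. The lower bound holds simultaneously for all ways of building the simulator. Both costs vanish once the simulator is allowed two successors per state-action pair.

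## 1 Introduction

Transition models in reinforcement learning (RL) are often deterministic maps $s'=f(s,a)$, even when the environment $P^*$ is noisy. By the standard of likelihood, such a map is useless as a model of continuous noise. Decision-aware losses are more forgiving. Minimax Model Learning (Voloshin, Jiang and Yue, 2021; henceforth VJY) chooses a model $P$ that makes

$$\mathcal L(w,V,P)=E_{(s,a)\sim D,\;s'\sim P^*(\cdot|s,a)}\Big[w(s,a)\big(E_{x\sim P(\cdot|s,a)}[V(x)]-V(s')\big)\Big]\tag{1}$$

small for all weights $w\in\mathcal W$ and all value functions $V\in\mathcal V$. The tests are products $w(s,a)V(s')$, so errors at nearby states can cancel.

VJY fit deterministic linear models to a noisy linear-quadratic system and observe a conflict. MML moves away from the true coefficients in order to imitate the noise. This improves off-policy evaluation (OPE) and harms off-policy optimization (OPO). Their model class is very small, so the conflict could be an effect of limited capacity. This leaves a question: *"Given unlimited capacity, can a deterministic simulator both pass the MML test and be safe to plan in?"*

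In general it cannot. We show that:

1. Deterministic simulators can drive the MML loss to zero, which suffices for OPE (Theorem 3.1).
2. All such simulators overestimate the optimal value by at least an explicit amount $\Gamma$, and one of them attains $\Gamma$ (Theorem 4.1).
3. The least achievable regret of the planned policy is of order $\min\{H,\sigma H^{3/2}\}$ in the worst case (Theorem 4.3).
4. One biased coin flip per step removes the conflict entirely (Theorem 5.1).

The formula for $\Gamma$ builds on quantile dynamic programming and on a coupling principle that also appears in causal inference (Section 4.4).

## 2 Preliminaries

We consider a discounted MDP with a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[-1,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $d_0$. Let $H=1/(1-\gamma)$ and $G=\sum_t\gamma^tr(s_t,a_t)$. All functions, models and policies are Borel.

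For a model $P$, write $P^aV(s)=\int V(s')P(ds'|s,a)$. A stationary policy $\pi$ has value function $V^P_\pi$ and performance $J(\pi,P)=E_{d_0}[V^P_\pi]$. The optimal values are $V_P^*$, $Q^*_P$ and $J^*(P)$. The planner returns a policy $\pi^*_P:\mathcal S\to\mathcal A$ that is greedy for $Q_P^*$ at every state, with ties broken arbitrarily. For $P=P^*$ we write $V^*,Q^*,\pi^*$. Define

$$\mathrm{Reg}(P)=J^*(P^*)-J(\pi_P^*,P^*),\qquad \sigma^2=\sup_{s,a}\mathrm{Var}_{s'\sim P^*(\cdot|s,a)}\big[V^*(s')\big].$$

A *deterministic simulator* is a map $f:\mathcal S\times\mathcal A\to\mathcal S$. It shares the environment's states, reward and initial distribution. The data distribution is $D(ds,a)=\mu(ds)\pi_b(a|s)$.

**Assumption 1 (Continuous Support).** The distribution $\mu$ has no atoms, $\pi_b>0$, and $d_0$ and every $P^*(\cdot|s,a)$ have densities with respect to $\mu$.

**Assumption 2 (Test Classes).** $\mathcal V$ consists of all functions $\mathcal S\to[0,1]$. The class $\mathcal W$ is totally bounded in $L^1(D)$, and its linear span is dense there.

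Both assumptions hold throughout. On $\mathbb R^d$, examples of $\mathcal W$ are the 1-Lipschitz functions bounded by one and the unit ball of a Gaussian RKHS, with one copy per action. Section 3.2 explains the choice of $\mathcal V$.

**Definition 2.1 (Accuracy).** A sequence of models $P_n$ is *accurate* if $\sup_{w\in\mathcal W,V\in\mathcal V}|\mathcal L(w,V,P_n)|\to0$.

Our examples are *padded tabular* MDPs. Here a state $(x,\omega)$ consists of a *label* $x$ from a finite set and an irrelevant coordinate $\omega\in[0,1)$, drawn uniformly and independently at every step. Rewards and label transitions ignore $\omega$, and $\mu,\pi_b$ are uniform. Let $\ell_{\rm tab}(f)$ be the MML loss over $\mathcal V$ and the finitely many weights $\mathbf 1_{(x,a)}/D(x,a)$. That is,

$$\ell_{\rm tab}(f)=\max_{x,a}\ \mathrm{TV}\big(\text{law of }f((x,\omega),a),\ P^*(\cdot|x,a)\big),\qquad \omega\text{ uniform}.$$

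This tends to zero along every accurate sequence (Lemma B.1).

**Note.** Proofs are deferred to the Appendix. All results concern the population loss.

## 3 Deterministic Simulators for Off-Policy Evaluation (OPE)

### 3.1 Natural Derivation

Let $w^{P^*}_\pi$ be the density, with respect to $D$, of the unnormalized discounted occupancy of $\pi$ in $P^*$. In proving their Theorem 3.1, VJY show that

$$J(\pi,P)-J(\pi,P^*)=\gamma\,\mathcal L(w^{P^*}_\pi,V^P_\pi,P).\tag{2}$$

Cut $\mathcal S$ into small cells. The weights in $\mathcal W$ are then close to constant on cells, so the position of $s$ within its cell is nearly invisible to them. A simulator can use this position as the seed from which it generates $s'$.

**Theorem 3.1 (Determinism & OPE).** There is an accurate sequence of deterministic simulators. Along any accurate sequence and for any stationary $\pi$, we have $J(\pi,P_n)\to J(\pi,P^*)$, uniformly over rewards bounded by one.

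The construction is a form of purification (Dvoretzky et al., 1951; see also J. R. Brown, 1966). Its role here is to show that there are simulators to which our OPO results apply.

### 3.2 Interpretation and Verifiability

To apply (2), VJY ask that $V^P_\pi\in\mathcal V$ for every model $P$ in the class. Their Remark 3.3 notes that this can be arranged before seeing data. For unrestricted deterministic models, it forces our choice of $\mathcal V$.

To see this, take states $s_+,s_-$ at which the expected rewards of $\pi$ differ by $c\ne0$. For any $B\subseteq\mathcal S\setminus\{s_+,s_-\}$, let $f_B$ send $B\cup\{s_+\}$ to $s_+$ and all other states to $s_-$. Then
$$V_\pi^{f_B}-V_\pi^{f_\emptyset}=\gamma Hc\,\mathbf 1_B.$$
A class meeting the condition therefore tests every such indicator. Apart from the two points, which are null under $P^*$, every function into $[0,1]$ is an average of these indicators.

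## 4 Off-Policy Optimization (OPO)

### 4.1 Natural Derivation

**The Planner's Advantage.** Theorem 3.1 fixes the policy before the simulator. The planner acts afterwards and can read the seed. In a deterministic simulator, $V_f^*(s)$ is at least the realized return of every policy started at $s$. If the simulator reproduces return distributions, then each quantile of $V_f^*$ over the seed must be at least the corresponding quantile of every policy's return.

This suggests the following definitions, where the supremum is over history-dependent policies in $P^*$ and $u\in(0,1)$:

$$T(s,a,z)=\sup_\pi\Pr{}^\pi(G>z\mid s_0=s,a_0=a),\qquad q(s,a,u)=\inf\{z:T(s,a,z)\le1-u\}.$$

Let $T(s,z)$ and $q(s,u)$ be the maxima over $a$. Thus $q(s,u)$ is the best attainable $u$-quantile of the return.

**Definition 4.1 (Quantile Gap).**
$$\Gamma=E_{s\sim d_0}\int_0^1q(s,u)\,du\;-\;J^*(P^*).$$

**Sorted Simulators.** To give the planner no more than $\Gamma$, we let the seed of each state encode a rank $u$. For each action we sort the possible pairs of next state and next rank by $q(s',u')$. Rank $u$ is then sent to position $u$ of this list. The resulting action values are $q(s,a,u)$, up to discretization. Appendix C.2 gives the construction.

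**Theorem 4.1 (Determinism & Optimal Value).** Every accurate sequence of deterministic simulators satisfies
$$\liminf_n J^*(f_n)\ge J^*(P^*)+\Gamma.$$
The sorted simulators are accurate and satisfy $J^*(f_n)\to J^*(P^*)+\Gamma$.

The difference $|J^*(f)-J^*(P^*)|$ is the OPO error that VJY report for their linear-quadratic experiment.

**Proposition 4.2 (Size of the Gap).**

(a) $\Gamma\ge0$. Equality holds if and only if, from $d_0$-almost every state, the return of $\pi^*$ first-order stochastically dominates the return of every policy.

(b) $\Gamma\le1.12\,\sigma\sqrt H$.

(c) For every $\gamma$ and every $\sigma\le\sqrt H$, there is a padded tabular MDP with $\Gamma=\frac{\gamma^2}{2(1+\gamma)}\sigma\sqrt H$.

### 4.2 Regret of the Planned Policy

An optimistic simulator might still return a good policy. Our main result determines how far this can be arranged.

**Theorem 4.3 (Determinism & OPO).**

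(a) The sorted simulators satisfy $\limsup_n\mathrm{Reg}(f_n)\le\min\{2H,\ 1.12\,\sigma H^{3/2}\}$.

(b) There is an absolute constant $H_0$ with the following property. For all $H\ge H_0$ and $\bar\sigma>0$, there is a padded tabular MDP with two actions, $O(\log H)$ labels and $\sigma\le\bar\sigma$ in which every deterministic simulator $f$ obeys
$$\ell_{\rm tab}(f)\le\frac1{400H\log^2H}\quad\Longrightarrow\quad \mathrm{Reg}(f)\ge\frac1{100}\min\{H,\ \bar\sigma H^{3/2}\}.$$

(c) In any MDP with $\Gamma>0$ and a unique optimal action at $\mu$-almost every state, every accurate deterministic sequence has $\liminf_n\mathrm{Reg}(f_n)>0$.

### 4.3 Interpretation and Verifiability

By part (b), noise as small as $\sigma=H^{-1/2}$ can cost a constant fraction of the whole range of values. Part (c) shows that some loss is unavoidable well beyond this example.

In the hard instance, the agent may buy a ticket and carry it down a short corridor to a lottery. It may discard the ticket at any point. The planner buys when it foresees a win and discards when it foresees a loss. In the real environment its apparent foresight is redrawn at every step. It therefore keeps buying tickets and almost never reaches the lottery. The rewards are chosen so that no design of the simulator can change this behavior. The optimal value gives little warning: in this instance the simulator overestimates it by only $O(1/\log H)$.

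There is no conflict with the OPO guarantee of VJY (their Theorem 4.1), which requires $\mathcal W$ to contain the weights of the planned policies. If the weights $w^{P^*}_{\pi^*_{f_n}}$ formed a totally bounded set, we could add them and $w^{P^*}_{\pi^*}$ to $\mathcal W$ without affecting accuracy (Lemma B.1). The regret would then vanish. So in cases (b) and (c), no totally bounded enlargement of $\mathcal W$ can meet the requirement along an accurate deterministic sequence.

### 4.4 Comparison to Planning in Hindsight

The usual way to make a simulator deterministic is to write $s_{t+1}=\phi(s_t,a_t,\xi_t)$ and freeze the i.i.d. noise $(\xi_t)$ (Ng and Jordan, 2000). Planning with access to the noise is hindsight optimization (Chong et al., 2000; Yoon et al., 2008). Its optimism is well known (Frank and Basin, 1998). Sinclair et al. (2023) give linear regret examples for a hindsight policy with a given noise representation. Theorem 4.3(b) holds even when the representation is chosen to help the planner, with arbitrary dependence across actions and time.

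Frozen i.i.d. noise can be more optimistic than the sorted simulator by a factor of order $\sqrt H$. Take labels $-,0,+$ with rewards $-\sigma,0,\sigma$, and start at $0$. A safe action leads to $0$ and a risky action leads to $\pm$ with equal probability, so $J^*(P^*)=0$. For any $\phi$, a planner that takes the risky action exactly when it leads to $+$ earns $\gamma\sigma H/2$. In the sorted simulators the optimal value tends to at most $1.12\,\sigma\sqrt H$.

The closest precedent for Theorem 4.1 is Shahn (2026). For finite-horizon treatment problems, that paper uses backward recursion to bound sharply the value of an oracle, over all joint laws of counterfactual outcomes. This is the same extremal question on a decision tree, and we do not claim the coupling principle as new. The recursion for $T$ and $q$ is also known (Wu and Lin, 1999; Li et al., 2022). Theorem 4.1 adds that a one-step loss forces the bound, and that a stationary map on the original state space attains it in the limit. We know of no earlier counterpart to Theorems 4.3 and 5.1.

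## 5 Scenarios & Considerations

### 5.1 Two Successors

The conflict is not caused by a poor fit to the transition density. A model with two successors is also at total variation distance one from $P^*$ at every $(s,a)$, yet it can avoid both costs.

**Theorem 5.1 (One Coin Flip Suffices).** There is an accurate sequence $P_n$, with every $P_n(\cdot|s,a)$ supported on at most two states, such that $J^*(P_n)\to J^*(P^*)$ and $\mathrm{Reg}(P_n)\to0$.

The seed selects two successors and the bias of a coin. We arrange that every seed gives the same expected value of $V^*$, so reading the seed is of no use to the planner.

### 5.2 Tabular Problems

With finitely many labels, no limit is needed.

**Proposition 5.2 (Padded Tabular MDPs).** There is a deterministic $f$ with $\ell_{\rm tab}(f)=0$, $J^*(f)=J^*(P^*)+\Gamma$ and $\mathrm{Reg}(f)\le1.12\,\sigma H^{3/2}$. Conversely, for every deterministic $f$ and every integer $k\ge1$,
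$$J^*(f)\ge J^*(P^*)+\Gamma-2H\big(\gamma^k+k\,\ell_{\rm tab}(f)\big).$$

## 6 Other Related Work

**Decision-Aware Model Learning.** Value-aware losses were introduced by Farahmand et al. (2017). Voelcker et al. (2025) prove that, on a compact connected state space, a deterministic model can match the expected next value of a single continuous function. Such a model need not evaluate other policies correctly. Our results give the price of asking for both evaluation and planning. Dann et al. (2026) limit simulator exploitation with critics that are general functions of $(s,a,s')$. These can detect determinism directly, whereas the product tests of Assumption 2 cannot.

**Couplings and Information Relaxation.** Haugh and Singal (2023) optimize over causal mechanisms to bound counterfactuals. Kaya et al. (2026) study MDPs equipped with a one-step coupling across actions. D. B. Brown et al. (2010) remove the advantage of foresight by subtracting a martingale penalty from the reward. That remedy is unavailable in MML, where the reward is given and only transitions are modeled.

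## 7 Discussion and Future Work

For deterministic simulators, the conflict between OPE and OPO survives unlimited capacity. We have found its exact size for the optimal value and its worst-case order for the planned policy. Two successors remove it.

Our lower bounds apply to any architecture or training method that achieves the stated population loss. They make no claim about a loss restricted to smooth value functions. Our constructions use $P^*$ and are discontinuous, so they describe what a model class can express and are not learning algorithms. Learning the model of Theorem 5.1 from data is a natural next step. Continuous actions and unbounded costs, as in the linear-quadratic system, also remain open.

---

## A Glossary and Conventions

An atomless standard Borel probability space is Borel isomorphic to $[0,1)$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). In the general proofs we identify $(\mathcal S,\mu)$ with this space. Fix functions $U,\Xi:[0,1)\to(0,1)$ that are independent and uniform, for instance those built from the odd and even binary digits.

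| Symbol | Meaning |
|---|---|
| cell | dyadic interval of length $2^{-n}$ |
| $M_n$ | averaging in $s$ over cells |
| $U_n(s),\ \Xi_n(s)$ | $U$ and $\Xi$ evaluated at $2^ns \bmod 1$ |
| $p$ | jointly measurable transition density of $P^*$ |
| $p_n,\ \bar P_n$ | average of $p$ over products of cells, and the model with this density |
| $\mathrm{gap}(s,a)$ | $V^*(s)-Q^*(s,a)$ |

By martingale convergence, $M_ng\to g$ in $L^1$ for integrable $g$, and $p_n\to p$ in $L^1(ds\,ds')$ for each action. We use four standard facts.

**(F1)** If uniformly bounded functions $h_n$ tend to $0$ in $L^1$, then $\int gh_n\to0$ for every $g\in L^1$.

**(F2)** Suppose the functions $h_n(s,u)$ are uniformly bounded, constant in $s$ on cells, and converge to $h$ in $L^1(ds\,du)$. Then $\int g(s)h_n(s,U_n(s))\,ds\to\iint g(s)h(s,u)\,du\,ds$ for every $g\in L^1$. Indeed, replace $g$ by $M_ng$, note that $U_n$ is uniform on each cell, and apply (F1).

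**(F3)** Every probability kernel $\kappa(y,\cdot)$ into a standard Borel space is the law of $\phi(y,\xi)$ for a Borel $\phi$ and a uniform $\xi$ (Kallenberg, 2002, Lemma 3.22).

**(F4)** For any model, $J^*(P)-J(\pi,P)=\sum_t\gamma^tE^{\pi,P}[V_P^*(s_t)-Q_P^*(s_t,a_t)]$ (Kakade and Langford, 2002).

## B OPE

**Lemma B.1.** A sequence $P_n$ is accurate if and only if, for all $a\in\mathcal A$ and $g\in L^1(\mu)$,
$$\sup_{V\in\mathcal V}\Big|\int g\,(P_n^aV-P^{*a}V)\,d\mu\Big|\to0.\tag{3}$$

*Proof.* The map $w\mapsto\sup_V|\mathcal L(w,V,P_n)|$ is a seminorm bounded by $\|w\|_{L^1(D)}$. If it tends to zero on $\mathcal W$, then it does so on the span of $\mathcal W$, and hence on all of $L^1(D)$. Conversely, pointwise convergence of 1-Lipschitz functions is uniform on totally bounded sets. Finally, convergence for every $w\in L^1(D)$ is equivalent to (3), by taking $g(s)=w(s,a)\pi_b(a|s)$ one action at a time. ∎

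Call $P$ an *$n$-lift* if $M_n(P^aV)=\bar P_n^aV$ for all $a$ and all bounded $V$.

**Lemma B.2.** If each $P_n$ is an $n$-lift, then the sequence is accurate.

*Proof.* It suffices to check (3) for bounded $g$. Replacing $g$ by $M_ng$ and using the lift property, the integral in (3) is at most
$$\|g-M_ng\|_1+\Big|\int M_ng\,(\bar P_n^aV-P^{*a}V)\Big|\le\|g-M_ng\|_1+\|g\|_\infty\|p_n-p\|_1$$
in absolute value. This tends to zero. ∎

*Proof of Theorem 3.1.* For each cell $I$ and action $a$, use (F3) to generate $\bar P_n(\cdot|I,a)$ from $\Xi_n(s)$. This defines a deterministic $n$-lift, and Lemma B.2 applies.

For the second claim, $\mathcal L$ vanishes on constant $V$, and $|V^P_\pi|\le H$. So (2) gives
$$|J(\pi,P_n)-J(\pi,P^*)|\le2H\sup_{V\in\mathcal V}|\mathcal L(w_\pi^{P^*},V,P_n)|.$$
By Assumption 1, $w_\pi^{P^*}$ exists and lies in $L^1(D)$. The right side does not depend on the reward, and it tends to zero by Lemma B.1. ∎

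## C OPO

### C.1 Optimal Quantiles

Let $G_k=\sum_{t<k}\gamma^tr(s_t,a_t)-\gamma^kH$. Then $G_k\uparrow G$ and $G\le G_k+2H\gamma^k$. Define $T_0(s,z)=\mathbf 1\{z<-H\}$ and
$$T_{k+1}(s,a,z)=\int T_k\Big(s',\frac{z-r(s,a)}\gamma\Big)P^*(ds'|s,a),\qquad T_{k+1}(s,z)=\max_aT_{k+1}(s,a,z).\tag{4}$$
This is finite-horizon dynamic programming on the state $(s,z)$. Hence $T_k$ is the maximal probability of $\{G_k>z\}$, and the greedy policy attains it. Since $G_k\uparrow G$, exchanging two suprema gives $T_k\uparrow T$.

By induction, each $T_k$ is Borel, and is nonincreasing and right-continuous in $z$. These properties pass to the increasing limit. Thus $q$ is Borel and, for uniform $u$, the variables $q(s,a,u)$ and $q(s,u)$ take values in $[-H,H]$ and have tail functions $T(s,a,\cdot)$ and $T(s,\cdot)$. Passing to the limit in (4) gives
$$q(s,a,u)\overset{d}=r(s,a)+\gamma\,q(s',u'),\tag{5}$$
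where $u,u'$ are uniform and $s'\sim P^*(\cdot|s,a)$ is independent of $u'$. Since $T(s,\cdot)$ dominates the tail of the return of $\pi^*$,
$$\int_0^1q(s,u)\,du\ge V^*(s).\tag{6}$$

**Lemma C.1.** Let $v=\sigma\sqrt{H/2}$ and $\psi(u)=\min\{2H,\ v\sqrt{u/(1-u)}\}$. Then $q(s,a,u)\le Q^*(s,a)+\psi(u)$, and $\int_0^1\psi\le1.12\,\sigma\sqrt H$.

*Proof.* Substitute $r(s,a)=Q^*(s,a)-\gamma P^{*a}V^*(s)$ into $G$. Under any policy,
$$G=Q^*(s_0,a_0)+Z-\sum_{t\ge1}\gamma^t\mathrm{gap}(s_t,a_t),\qquad Z=\sum_{t\ge1}\gamma^t\big(V^*(s_t)-P^{*a_{t-1}}V^*(s_{t-1})\big).$$
The gaps are nonnegative. The terms of $Z$ are martingale differences, so $EZ=0$ and $EZ^2\le\sigma^2\gamma^2/(1-\gamma^2)\le v^2$. If $v=0$ we are done. Otherwise Cantelli's inequality gives $\Pr(Z>x)\le v^2/(v^2+x^2)$, which equals $1-u$ at $x=v\sqrt{u/(1-u)}$. The bound $2H$ is trivial. Finally, $\int_0^1\sqrt{u/(1-u)}\,du=1.5707\ldots<1.12\sqrt2$. ∎

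*Proof of Proposition 4.2.* (a) Let $q^{\pi^*}(s,\cdot)$ be the quantile function of the return of $\pi^*$. Then $\Gamma=E_{d_0}\int(q-q^{\pi^*})\,du$, and the integrand is nonnegative. So $\Gamma=0$ exactly when the return of $\pi^*$ has tail $T(s,\cdot)$ for $d_0$-almost every $s$.

(b) Maximize over $a$ in Lemma C.1 and integrate.

(c) From the initial label, one action leads to an absorbing label and the other to a waiting label. All three labels have reward zero. Under either action, the waiting label moves to each of two further absorbing labels with probability $1/(2H)$, and otherwise stays. These two labels have rewards $\pm\sigma/\sqrt H$ and values $\pm\sigma\sqrt H$, so the one-step variance is $\sigma^2$.

The second action returns $\pm\sigma\sqrt H\gamma^{1+N}$, with a fair sign and an independent geometric $N$ of mean $H$. Thus $J^*(P^*)=0$, and $\Gamma$ is the mean positive part of this return. The claim follows from $E\gamma^N=\gamma/(1+\gamma)$. ∎

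### C.2 The Optimal Value

**Lemma C.2 (Stability).** Let $P_n$ be accurate, let $|\tilde Q_n|\le H$, and put $\tilde V_n=\max_a\tilde Q_n$. Suppose that
$$e_n=\max_a\big|\tilde Q_n(\cdot,a)-r(\cdot,a)-\gamma P_n^a\tilde V_n\big|\to0\quad\text{in }L^1.$$
Then $\Delta_n=\max_a|\tilde Q_n(\cdot,a)-Q^*_{P_n}(\cdot,a)|\to0$ in $L^1$.

*Proof.* The Bellman equation gives $\Delta_n\le e_n+\gamma\max_aP_n^a\Delta_n$. Iterating $k$ times,
$$\Delta_n\le\sum_{t<k}\gamma^t\sum_{a_1,\dots,a_t}P_n^{a_1}\cdots P_n^{a_t}e_n+2H\gamma^k.$$
If uniformly bounded $h_n\ge0$ tend to zero in $L^1$, then $\int P_n^ah_n=\int P^{*a}h_n+o(1)\to0$, by (3) and (F1). So each of the finitely many summands tends to zero in $L^1$. Now let $k\to\infty$. ∎

*Proof of Theorem 4.1, lower bound.* Write $V_n=V^*_{f_n}$. We prove by induction on $k$ that, for all $z$ and all nonnegative $g\in L^1$,
$$\liminf_n\int g\,\mathbf 1\{V_n>z\}\ge\int g\,T_k(\cdot,z).\tag{7}$$
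For $k=0$ this holds because $V_n\ge-H$.

Assume (7) for $k$, and fix $\delta>0$. Partition $\mathcal S$ into finitely many sets $B$, each with an action $a$ and a number $\rho$, such that on $B$ the action $a$ maximizes $T_{k+1}(s,\cdot,z+\delta)$ and $\rho\le r(s,a)<\rho+\delta$. Put $z'=(z-\rho)/\gamma$.

Because $f_n$ is deterministic, $V_n(s)\ge\rho+\gamma V_n(f_n(s,a))$ on $B$. Apply (3) with $V=\mathbf 1\{V_n>z'\}$:
$$\int_Bg\,\mathbf 1\{V_n>z\}\ge\int_Bg(s)\,\mathbf 1\{V_n(f_n(s,a))>z'\}\,ds=\int g'\,\mathbf 1\{V_n>z'\}+o(1),$$
where $g'(s')=\int_Bg(s)p(s'|s,a)\,ds$. By the induction hypothesis, the lower limit is at least
$$\int g'\,T_k(\cdot,z')\ge\int_Bg\,T_{k+1}(\cdot,z+\delta).$$
The last step uses (4) and $z'\le(z+\delta-r(s,a))/\gamma$ on $B$. Sum over $B$ and let $\delta\downarrow0$. Right-continuity gives (7) for $k+1$.

Now let $k\to\infty$, take $g$ to be the density of $d_0$, and integrate over $z\in[-H,H]$ using Fatou's lemma. The result is $\liminf J^*(f_n)\ge E_{d_0}\int q(s,u)\,du$. ∎

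*Proof of Theorem 4.1, attainment.* Define
$$q_n(\cdot,a,u)=M_nq(\cdot,a,u),\qquad q_n(s,u)=\max_aq_n(s,a,u),\qquad \tilde Q_n(s,a)=q_n(s,a,U_n(s)).$$
Then $q_n\to q$ in $L^1(ds\,du)$, and $\tilde V_n(s)=q_n(s,U_n(s))$.

Fix a cell $I$ and an action $a$, and let $s'\sim\bar P_n(\cdot|I,a)$. Let $y_{I,a}(u)$ be the quantile function of $\tilde V_n(s')$. By (F3), choose $\phi_{I,a}(y,\xi)$ to generate the conditional law of $s'$ given $\tilde V_n(s')=y$. The *sorted simulator* is
$$f_n(s,a)=\phi_{I,a}\big(y_{I,a}(U_n(s)),\ \Xi_n(s)\big),\qquad s\in I.$$
Since $U_n$ and $\Xi_n$ are independent and uniform on $I$, this is an $n$-lift. So the sequence is accurate. Moreover,
$$\tilde V_n(f_n(s,a))=y_{I,a}(U_n(s))\quad\text{for almost every }s\in I.\tag{8}$$

We now bound the Bellman residual of $\tilde Q_n$ at action $a$. Write $I(s)$ for the cell of $s$. By (8), the residual has $L^1$ norm at most
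$$\|r-M_nr\|_1+\iint\big|q_n(s,a,u)-M_nr(s,a)-\gamma y_{I(s),a}(u)\big|\,du\,ds.$$
By (5), $q(s,a,u)=r(s,a)+\gamma y^*_{s,a}(u)$, where $y^*_{s,a}$ is the quantile function of $q(s',u')$ with $s'\sim P^*(\cdot|s,a)$. So the last display is at most
$$2\|r-M_nr\|_1+\|q_n-q\|_1+\iint|y^*_{s,a}(u)-y_{I(s),a}(u)|\,du\,ds.$$
The first two terms tend to zero.

Under $\bar P_n$, the variable $U_n(s')$ is uniform and independent of the cell of $s'$. Hence $y_{I(s),a}$ is the quantile function of $q_n(s',u')$ with $s'\sim\bar P_n(\cdot|s,a)$ and $u'$ independent. The $L^1$ distance between quantile functions is the Wasserstein-1 distance between the laws. The inner integral is therefore at most
$$H\int|p_n-p|(s'|s,a)\,ds'+\iint p(s'|s,a)\,|q_n(s',u')-q(s',u')|\,du'\,ds'.$$
After integration in $s$, both terms tend to zero, the second by (F1).

Lemma C.2 now gives $\Delta_n\to0$ in $L^1$. By (F1) and (F2),
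$$J^*(f_n)=E_{d_0}[\tilde V_n]+o(1)\to E_{d_0}\int_0^1q(s,u)\,du.\qquad∎$$

### C.3 Regret Upper Bound

**Lemma C.3.** Let $\pi_n:\mathcal S\to\mathcal A$ and $h_n(s)=\mathrm{gap}(s,\pi_n(s))$. If $\limsup\int gh_n\le c$ for every probability density $g$, then $\limsup\,[J^*(P^*)-J(\pi_n,P^*)]\le cH$.

*Proof.* Since $0\le h_n\le2H$, by (F4) it suffices to show $\limsup E^{\pi_n}h_n(s_t)\le c$ for each $t$. For $t=0$ this is the hypothesis.

For $t\ge1$, apply the hypothesis to each density $p(\cdot|s,a)$. It shows that the uniformly bounded functions $m_n=\max_a(P^{*a}h_n-c)_+$ tend to zero pointwise. The law of $s_{t-1}$ under any policy is at most $|\mathcal A|^{t-1}$ times its law under the uniform policy. Therefore
$$E^{\pi_n}h_n(s_t)\le c+|\mathcal A|^{t-1}E^{\rm unif}m_n(s_{t-1})\to c$$
by dominated convergence. ∎

*Proof of Theorem 4.3(a).* The bound $2H$ is trivial. Let $a=\pi^*_{f_n}(s)$ and $\Delta_n'=\max_b|M_nQ^*(\cdot,b)-Q^*(\cdot,b)|$. Greediness and Lemma C.1, averaged over the cell, give
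$$\tilde V_n(s)\le\tilde Q_n(s,a)+2\Delta_n(s)\le Q^*(s,a)+\psi(U_n(s))+2\Delta_n(s)+\Delta_n'(s).$$
Hence $h_n\le V^*-\tilde V_n+\psi(U_n)+2\Delta_n+\Delta'_n$.

Integrate against a probability density. The last two terms vanish in the limit by (F1). The term $V^*-\tilde V_n$ has a nonpositive limit by (F2) and (6). The term $\psi(U_n)$ has limit $\int\psi\le1.12\,\sigma\sqrt H$ by (F2). Lemma C.3 completes the proof. ∎

### C.4 Regret Lower Bounds

**Lemma C.4.** In a padded tabular MDP, start with $\omega$ uniform given the label. Choose $t$ actions by a rule that sees only labels. Then the laws of the label sequence in $f$ and in $P^*$ differ by at most $t\,\ell_{\rm tab}(f)$ in total variation.

*Proof.* We use induction on the joint law of the label history and the current state. One step of $f$ does not increase the distance between two such laws. Under the true law, the current $\omega$ is uniform given the label history. So applying $f$ in place of $P^*$ to that law adds at most $\ell_{\rm tab}(f)$. ∎

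*Proof of Theorem 4.3(b).*

**The instance.** Let $k=\lceil4\log H\rceil$, $\theta=1/(4k)$ and $b=\min\{1,\bar\sigma\sqrt H\}/6$. The labels are $0,1,\dots,k$, together with $\mathsf{lottery}$ (also called $k+1$), $\mathsf{lose}$ and $\mathsf{end}$. The initial label is $0$. The reward is $-b$ times the cost in the table.

| Label | *go*: cost, next label | *quit*: cost, next label |
|---|---|---|
| $0$ | $1-\theta$, to $1$ | $1/H$, to $0$ |
| $j\in\{1,\dots,k\}$ | $0$, to $j+1$ | $j/k$, to $0$ |
| $\mathsf{lottery}$ | $0$, to $\mathsf{lose}$ or $\mathsf{end}$ with probability $1/H$ each, otherwise stay | $4$, to $\mathsf{end}$ |
| $\mathsf{lose}$ | $4$, to $\mathsf{end}$ | $4$, to $\mathsf{end}$ |
| $\mathsf{end}$ | $0$, stay | $0$, stay |

Always quitting has discounted cost $1$ from label $0$, and at most $4$ from any label. Only one label transition is random, and it changes the label with probability $2/H$. So $\sigma^2\le(2/H)(4b)^2\le\bar\sigma^2$.

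Let $\epsilon=1/(400H\log^2H)$, $m=\lfloor H/2\rfloor$, $N=\lceil4H\log H\rceil$ and $\tau=4H\gamma^N\le4H^{-3}$. In any simulator, the discounted cost incurred from time $N$ onward is at most $\tau$. For all sufficiently large $H$, we have $\theta\le0.1$ and
$$\tau<\frac\theta H,\quad \tau+\frac{2k}H<3\theta,\quad \gamma^{k+m}\ge0.6,\quad\frac{1-(1-2/H)^m}2\ge0.3,\quad(k+1)(k+N)\epsilon\le0.05.\tag{9}$$
The last three left sides tend to $e^{-1/2}$, $(1-e^{-1})/2$ and $0.04$, respectively.

Fix $f$ with $\ell_{\rm tab}(f)\le\epsilon$. Let $C(s)$ and $C(s,a)$ be its optimal discounted costs. Since $f$ is deterministic, these are minima over action sequences.

**Step 1: quiet states.** Call a state with label $0$ *quiet* if quitting $N$ times from it in $f$ visits only label $0$. From a quiet state, a plan that first plays *go* at time $t<N$ costs at least
$$(1-\gamma^t)+\gamma^t(1-\theta)=1-\gamma^t\theta.$$
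A plan that starts with $N$ quits costs between $1-\gamma^N$ and $1+\tau$, and $\gamma^N\le\gamma\theta$. Hence every quiet $s$ satisfies
$$1-\theta\le C(s)\le1+\tau,\qquad C(s,\textit{quit})\ge1-\gamma\theta.\tag{10}$$

**Step 2: the planner often buys.** In $P^*$, always playing *go* from label $0$ avoids $\mathsf{lose}$ with probability $1/2$. By Lemma C.4, a fraction at least $1/2-2N\epsilon\ge0.45$ of the states with label $0$ have both of the following properties in $f$:

- the state is quiet;
- always playing *go* gives labels in $\{1,\dots,k,\mathsf{lottery},\mathsf{end}\}$ at times $1,\dots,N$.

At such a state, (9) and (10) give
$$C(s,\textit{go})\le1-\theta+\tau<1-\gamma\theta\le C(s,\textit{quit}).$$
So the planner plays *go*.

**Step 3: the planner often discards.** Fix $j\in\{1,\dots,k\}$. Consider the states with label $j$ that have both of the following properties in $f$:

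- always playing *go* produces the labels $j,\dots,k,\mathsf{lottery},\dots,\mathsf{lottery},\mathsf{lose}$, reaching $\mathsf{lose}$ by time $k+m$;
- for each $j'\in\{j,\dots,k\}$, playing *go* $j'-j$ times and then *quit* leads to a quiet state.

By Lemma C.4 and (9), these states form a fraction at least
$$0.3-(k+m)\epsilon-k(k+N)\epsilon\ge1/4.$$
At such a state, (10) gives $C(s,\textit{quit})\le j/k+1+\tau$. A plan that starts with *go* falls into one of two cases.

If it first quits at a label $j'$ with $j<j'\le k$, then by (10) and (9) it costs at least
$$\gamma^k\Big(\frac{j+1}k+1-\theta\Big)\ge\frac jk+1+3\theta-\frac{2k}H>\frac jk+1+\tau.$$
Here we used $1/k=4\theta$, $\gamma^k\ge1-k/H$, and the fact that the bracket is at most $2$.

Otherwise the plan reaches $\mathsf{lottery}$. It then pays $4$ by time $k+m$, either by quitting there or by reaching $\mathsf{lose}$. So it costs at least $2.4>2+\tau$.

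In both cases quitting at once is strictly better. So the planner plays *quit*.

**Step 4: deployment.** In $P^*$ the coordinate $\omega$ is redrawn at every step. Under $\pi_f^*$ the labels therefore form a Markov chain. It plays *go* at label $0$ with probability at least $0.45$, and *quit* at each of the labels $1,\dots,k$ with probability at least $1/4$.

Let $R$ be the time to reach label $0$ from label $1$, with $R=\infty$ if the chain reaches $\mathsf{lottery}$. Then $\Pr(R>t)\le(3/4)^t$ for $t\le k$, and so
$$1-E\gamma^R\le\frac{E[R\,\mathbf 1\{R\le k\}]}H+(3/4)^k\le\frac5H.$$
The expected discounted cost $c$ of $\pi_f^*$ from label $0$ thus satisfies
$$c\ge0.45(1-\theta)+\gamma(1-5/H)c\ge0.4+(1-6/H)c.$$
Hence $c\ge H/15$. The optimal cost is at most $1$. For $H\ge240$ we conclude that
$$\mathrm{Reg}(f)\ge b\,(H/15-1)\ge bH/16\ge\tfrac1{100}\min\{H,\bar\sigma H^{3/2}\}.\qquad∎$$

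A fraction at least $1-N\epsilon$ of the initial states are quiet. So (10) also gives $J^*(f)-J^*(P^*)\le b(\theta+N\epsilon)=O(1/\log H)$, as stated in Section 4.3.

*Proof of Theorem 4.3(c).* Suppose that $\mathrm{Reg}(f_n)\to0$ along a subsequence, and pass to it. Let $\pi_n=\pi^*_{f_n}$ and $B_n=\{s:\pi_n(s)\ne\pi^*(s)\}$. Let $\rho_t$ be the law of $s_t$ under $\pi^*$ in $P^*$.

We claim that $\rho_t(B_n)\to0$ for each $t$. Assume this for all earlier times. Then the law of $s_t$ under $\pi_n$ in $P^*$ converges to $\rho_t$ in total variation. By (F4), $\int\mathrm{gap}(s,\pi_n(s))\,d\rho_t\to0$. Since $\min_{a\ne\pi^*(s)}\mathrm{gap}(s,a)>0$ almost everywhere, the claim follows at time $t$.

So the expected discounted time that $\pi^*$ spends in $B_n$ tends to zero in $P^*$. By Theorem 3.1, applied to the rewards $\mathbf 1_{B_n}$, it also tends to zero in $f_n$. Outside $B_n$, the action of $\pi^*$ is optimal in $f_n$. Hence (F4) gives $J^*(f_n)-J(\pi^*,f_n)\to0$. Theorem 3.1 then gives $J^*(f_n)\to J^*(P^*)$. This contradicts Theorem 4.1, because $\Gamma>0$. ∎

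## D Scenarios & Considerations

*Proof of Theorem 5.1.* We use the decomposition of a centered law into centered two-point laws, familiar from the Skorokhod embedding (Kallenberg, 2002, Chapter 14).

Fix a cell $I$ and an action $a$. Let $\nu=\bar P_n(\cdot|I,a)$, $Y=V^*-\int V^*d\nu$ and $c=\int Y_+\,d\nu=\int Y_-\,d\nu$. Draw a random probability measure $\kappa$ as follows. With probability $\nu(Y=0)$, let $\kappa=\delta_x$ with $x\sim\nu(\cdot\mid Y=0)$. If $c>0$, distribute the remaining probability over pairs $(x,y)$ according to
$$c^{-1}\big(Y(y)-Y(x)\big)\,\mathbf 1\{Y(x)<0<Y(y)\}\,\nu(dx)\nu(dy).$$
This measure has total mass $\nu(Y\ne0)$. For such a pair, set
$$\kappa=\frac{Y(y)\,\delta_x-Y(x)\,\delta_y}{Y(y)-Y(x)}.$$
In every case $\int Y\,d\kappa=0$. Integrating over the draw gives $E\kappa=\nu$.

For $s\in I$, make this draw from $\Xi_n(s)$ using (F3), and put $P_n(\cdot|s,a)=\kappa$. Then $P_n$ is an $n$-lift, so the sequence is accurate. Also $P_n^aV^*=\bar P_n^aV^*$ almost everywhere, and this tends to $P^{*a}V^*$ in $L^1$.

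Lemma C.2 with $\tilde Q_n=Q^*$ gives $\Delta_n\to0$ in $L^1$. So $J^*(P_n)\to J^*(P^*)$ by (F1). Finally, $\mathrm{gap}(s,\pi^*_{P_n}(s))\le2\Delta_n(s)$, and Lemma C.3 gives $\mathrm{Reg}(P_n)\to0$. ∎

*Proof of Proposition 5.2.* Build the sorted simulator with the labels as cells and with seeds $U(\omega),\Xi(\omega)$. Averaging over cells changes none of $p$, $r$ and $q$. So $\ell_{\rm tab}(f)=0$, and by (5) and (8) the Bellman residual of $q(x,a,U(\omega))$ is zero almost everywhere.

Preimages of null sets under $f(\cdot,a)$ are null. The iteration in Lemma C.2 therefore gives $Q_f^*((x,\omega),a)=q(x,a,U(\omega))$ almost everywhere. This proves the formula for $J^*(f)$. By Lemma C.1, the planner's gap is at most $V^*(x)-q(x,U(\omega))+\psi(U(\omega))$. By (6), its mean over $\omega$ is at most $\int\psi$. The regret bound follows from (F4).

For the converse, fix $z$. The greedy policy in (4) sees only labels, and $V_f^*(s_0)\ge G_k$ along its path in $f$. By Lemma C.4,
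$$\Pr{}_{d_0}(V_f^*>z)\ge E_{d_0}T_k(s,z)-k\,\ell_{\rm tab}(f)\ge E_{d_0}T(s,z+2H\gamma^k)-k\,\ell_{\rm tab}(f).$$
Integrating over $z\in[-H,H]$ completes the proof. ∎
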